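# Sharp Convergence Rates for Fixed-Point Inference with the Elliptical Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine worst-case convergence rates for the fixed-point algorithms of Hosseini, Sra, Theis and Bethge, which compute the maximum likelihood (ML) scatter matrix of an elliptical gamma distribution with shape $a$ in dimension $q$. Let $s$ be the largest factor by which the ML estimate differs from the scaled sample covariance. In the concave case $a>q/2$, each step multiplies the likelihood gap by at most $1-1/s$, and $(1-1/s)^k$ is the exact worst case after $k$ steps. For fixed $a$ and $q$, the worst case over all samples and starting points is $\big(\frac{2a-q}{2a-q+2}\big)^{2k}$, up to an absolute constant. In the nonconcave case the sharp factor $1-1/s$ governs the relative error of the iterates whenever the estimate exists.

## 1 Introduction

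Elliptical models let the radial law of the data differ from that of a Gaussian. The cost is that their ML estimates must usually be found by iteration. We consider the mean-zero *elliptical gamma distribution* (EGD) on $\mathbb R^q$, $q\ge2$, whose density is proportional to

$$|\Sigma|^{-1/2}\,(x^\top\Sigma^{-1}x)^{a-q/2}\exp(-x^\top\Sigma^{-1}x/b),\qquad \Sigma\succ0,\quad a,b>0 .$$

Hosseini, Sra, Theis and Bethge [8] proposed two iterations for estimating $\Sigma$. One is for $a>q/2$, where the log-likelihood is concave in $\Sigma^{-1}$, and the other is for $a<q/2$. Their Theorems 2 and 7 assert that these iterations converge, but give no rate. Their evidence for speed is experimental.

### 1.1 Summary of main results

Put $\kappa=2a-q$ and $B=\frac{2}{bn}\sum_{i=1}^n x_ix_i^\top$. Let $s$ be the least number such that the ML estimate satisfies $B/s\preceq\Sigma^*\preceq sB$.

Our main results concern the concave case. Theorem 1 shows that every step removes at least the fraction $1/s$ of the likelihood gap, and that this fraction is optimal for each $s$. It needs no hypothesis beyond those of [8, Theorem 2]. One always has $s\le1+\kappa$, and $s\to2a/q$ for large elliptical samples.

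Theorem 5 treats the worst sample. The number of steps needed to reduce the gap by a factor $\varepsilon$ is, up to rounding,

$$\frac{\log(1/\varepsilon)+O(1)}{2\log(1+2/\kappa)}.$$

The $O(1)$ term is bounded by an absolute constant. For given $\kappa$, the bound does not depend on the dimension, the sample size, the conditioning of the data or the starting point.

Theorem 8 is a simpler companion result for the nonconcave case. It covers the scaling rule of [8, Theorem 7], and also the trace rule that [8] uses in experiments without a convergence proof.

## 2 Background

Let $x_1,\dots,x_n$ be nonzero vectors spanning $\mathbb R^q$. Following [8], set $y_i=B^{-1/2}x_i$, $\Gamma=B^{-1/2}\Sigma B^{-1/2}$ and $S=\Gamma^{-1}$. Up to an additive constant, $2/n$ times the log-likelihood is

$$f(S)=\Phi(S)-\operatorname{tr}S,\qquad \Phi(S)=\log\det S+\sum_{i=1}^n w_i\log p_i(S),\tag{2.1}$$

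where $p_i(S)=\operatorname{tr}(A_iS)$, $A_i=y_iy_i^\top$ and $w_i=\kappa/n$.

We write $\phi(z)=z-1-\log z\ge0$. Besides operator monotonicity of the square root, we use Lidskii's majorization [1, Corollary III.4.6]. It states that for $P,R\succ0$, the vector $\log\lambda^\downarrow(P)+\log\lambda^\uparrow(R)$ is majorized by $\log\lambda(PR)$, where the arrows indicate the ordering of the eigenvalues. Since $x\mapsto e^{2x}$ is convex, it gives

$$\operatorname{tr}\big[(PR)^2\big]\ge\sum_j\lambda_j^\downarrow(P)^2\lambda_j^\uparrow(R)^2.\tag{2.2}$$

### 2.1 ML estimation

For $\kappa<0$ the likelihood equation is a regularized form of Tyler's equation, and it is solved by the iteration of Kent and Tyler [9]. That map preserves the semidefinite order, a property exploited by Sra and Hosseini [14]. Goes, Lerman and Nadler [7] and Cederberg [4] prove linear rates for regularized Tyler iterations. For Tyler's original iteration see [6, 10, 11].

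These results do not cover the iteration for $\kappa>0$, and we know of no earlier rate for it. The convergence proof in [8] also has a gap. Its Proposition 5 says that a continuous self-map has convergent orbits if each of its powers has a unique fixed point. An irrational rotation of a disc is a counterexample. Our proof does not use that proposition.

The closest work is in quantum tomography. Without the $\log\det$ term, the iteration for $\kappa>0$ is the iterated Petz map, a matrix version of Cover's algorithm [5]. Murk, Tan, Müller and Šafránek [12] interpret it as a gradient step in the inner product (3.3) below. They prove that it never decreases the likelihood and that, for complete measurements, it either converges to the optimum or approaches the singular matrices. Sidajaya et al. [13] observe that failure is common. We use the same inner product. The monotonicity contained in Lemma 3 is the counterpart of [12, Theorem 4], and our contribution is the rates and their sharpness.

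## 3 Maximum likelihood parameter estimation

### 3.1 The concave case: $\kappa>0$

Our upper bounds allow arbitrary nonzero $A_i\succeq0$ and weights $w_i>0$ with $\sum_iw_i=\kappa$. The lower bounds use ordinary EGD samples. The iteration of [8] is $S_{k+1}=\mathcal G(S_k)$, where

$$\mathcal G(S)=S^{1/2}\nabla\Phi(S)S^{1/2}=I+\sum_iw_i\frac{S^{1/2}A_iS^{1/2}}{p_i(S)}.\tag{3.1}$$

The map $\mathcal G$ sends every $S\succ0$ into the convex set

$$\mathcal D=\{S\succeq I:\ \operatorname{tr}S=q+\kappa\}.$$

Any two points of $\mathcal D$ have squared Frobenius distance at most $2\kappa^2$.

The function $f$ is strictly concave, and tends to $-\infty$ at infinity and at the boundary of the cone. It therefore has a unique maximizer $S^*$, characterized by $\nabla\Phi(S^*)=I$. Hence $S^*=\mathcal G(S^*)\in\mathcal D$ and

$$1<s=\lambda_{\max}(S^*)\le1+\kappa .$$

Let $\Delta(S)=f(S^*)-f(S)$ be the likelihood gap. The identity $\nabla\Phi(S^*)=I$ gives

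$$\Delta(S)=\sum_j\phi\big(\lambda_j((S^*)^{-1}S)\big)+\sum_iw_i\,\phi\Big(\frac{p_i(S)}{p_i(S^*)}\Big).\tag{3.2}$$

Thus $\Delta$ also controls the relative error in $S$. We can now state our main result.

**Theorem 1.** *For every $S\succeq I$,*

$$\Delta(\mathcal G(S))\le\Big(1-\frac1s\Big)\Delta(S)\le\frac{\kappa}{\kappa+1}\,\Delta(S).$$

*For every $s>1$ and $k\ge1$, the supremum of $\Delta(S_k)/\Delta(S_0)$, over all concave EGD problems with that value of $s$ and all $S_0\succeq I$ other than $S^*$, equals $(1-1/s)^k$.*

The proof uses three lemmas. Fix $S\succ0$ and write $S_+=\mathcal G(S)$. On symmetric matrices define the inner product

$$\langle H,H'\rangle_S=\operatorname{tr}(S^{-1/2}HS^{-1/2}H'),\tag{3.3}$$

with norm $\|\cdot\|_S$. Then $\langle S,H\rangle_S=\operatorname{tr}H$ and $\langle S_+,H\rangle_S=\operatorname{tr}(\nabla\Phi(S)H)$. So $S_+-S$ is the gradient of $f$ at $S$ in this inner product.

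Given $Z\succ0$, let $W=S^{1/2}(S^{-1/2}ZS^{-1/2})^{1/2}S^{1/2}$ be the geometric mean of $S$ and $Z$. Define the linear operator

$$\mathcal T_Z(H)=S^{1/2}\Big[W^{-1}HW^{-1}+\sum_iw_i\frac{p_i(H)}{p_i(S)p_i(Z)}A_i\Big]S^{1/2}.$$

It is a secant version of the negative Hessian of $f$. For two choices of $Z$ its spectrum can be bounded, however far $S$ is from the optimum.

**Lemma 2.** *The operator $\mathcal T_Z$ is self-adjoint for (3.3). The spectrum of $\mathcal T_{S_+}$ lies in $(0,1]$. The spectrum of $\mathcal T_{S^*}$ lies in $[1/s,1]$, and*

$$S_+-S=\mathcal T_{S^*}(S^*-S).$$

*Proof.* The form

$$\langle H',\mathcal T_ZH\rangle_S=\operatorname{tr}(H'W^{-1}HW^{-1})+\sum_iw_i\frac{p_i(H')p_i(H)}{p_i(S)p_i(Z)}\tag{3.4}$$

is symmetric and positive definite. From $WS^{-1}W=Z$ we get $W^{-1}ZW^{-1}=S^{-1}$ and $W^{-1}SW^{-1}=Z^{-1}$. Therefore

$$\mathcal T_Z(Z)=S_+,\qquad \mathcal T_Z(S)=S^{1/2}\nabla\Phi(Z)S^{1/2}.$$

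So $\mathcal T_{S_+}$ fixes $S_+$, while $\mathcal T_{S^*}$ fixes $S$ and sends $S^*$ to $S_+$. This proves the stated identity.

Each of these two operators preserves the semidefinite order and fixes some $P\succ0$. Let $H$ be an eigenvector with eigenvalue $\lambda$, scaled so that $-P\preceq H\preceq P$. Then $-P\preceq\lambda^mH\preceq P$ for all $m$, so $\lambda\le1$.

Finally, if $Z=S^*\preceq sI$, then $W\preceq\sqrt s\,S^{1/2}$. The quantity $\operatorname{tr}(HRHR)$ is increasing in $R\succeq0$. Hence the first term of (3.4), with $H'=H$, is at least $\|H\|_S^2/s$. ∎

The next lemma passes from matrices to scalars. Define the *profile* of $H\succ0$ to be the vector $h\in\mathbb R^{q+n}$ with entries

$$h_j=\lambda_j^\downarrow(S^{-1/2}HS^{-1/2})\quad(j\le q),\qquad h_{q+i}=p_i(H)/p_i(S).$$

Functions of profiles are taken entrywise, and we write $\mu[h]=\sum_{j\le q}h_j+\sum_iw_ih_{q+i}$. By definition,

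$$\mu[1]=\operatorname{tr}S_+,\qquad\mu[h]=\langle S_+,H\rangle_S,\qquad\mu[\log h]=\Phi(H)-\Phi(S).\tag{3.5}$$

Let $t$ be the profile of $S_+$ and $r$ the profile of $S^*$. For $0\le u\le1$, the profile of $(1-u)S+uS^*$ is $1-u+ur$.

**Lemma 3.** *For every $H\succ0$, with profile $h$,*

$$\mu\big[(t-h)^2/t\big]\le\|S_+-H\|_S^2,\tag{3.6}$$

$$f(S_+)-f(S)\ge2\big(f(H)-f(S)\big)-\|H-S\|_S^2.\tag{3.7}$$

*In particular, $f(S_+)\ge f(S)$ for every $S\succ0$.*

*Proof.* Put $Q=S^{-1/2}S_+S^{-1/2}$ and $\hat H=S^{-1/2}HS^{-1/2}$. Lemma 2, (3.4) and (2.2) give

$$\|H\|_S^2\ge\operatorname{tr}\big[(\hat HQ^{-1/2})^2\big]+\sum_iw_i\frac{h_{q+i}^2}{t_{q+i}}\ge\mu[h^2/t].$$

Adding $\|S_+\|_S^2-2\langle S_+,H\rangle_S=\mu[t-2h]$ proves (3.6).

Since $\log(h^2/t)\le h^2/t-1$, the same bound gives

$$2\Phi(H)-\Phi(S)-\Phi(S_+)\le\|H\|_S^2-\operatorname{tr}S_+.$$

This is (3.7), because $\|H-S\|_S^2=\|H\|_S^2-2\operatorname{tr}H+\operatorname{tr}S$. For the last claim take $H=S$. ∎

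**Lemma 4.** *Let $0<\omega<1$, $\gamma=1-\omega$, $0<r\le1/\omega$ and $t>0$ be real numbers, and put $h=\gamma+\omega r$. Then*

$$\log t-\omega\log r-(t-h)+\frac{(t-h)^2}{\gamma t}\ge0 .$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Take $\omega=1/s$, $\gamma=1-\omega$ and $H=\gamma S+\omega S^*$, whose profile is $h=\gamma+\omega r$. Since $S^*\preceq sI\preceq sS$, every entry of $r$ is at most $1/\omega$.

Put $Y=S^*-S$, $X=S_+-S$ and $V=S_+-H$. By Lemma 2, $X=\mathcal T_{S^*}Y$ and $V=(\mathcal T_{S^*}-\omega)Y$. Every eigenvalue $\lambda\in[\omega,1]$ satisfies $\lambda(\lambda-\omega)\ge(\lambda-\omega)^2/\gamma$. Together with (3.6), this gives

$$\langle X,V\rangle_S\ge\frac{\|V\|_S^2}{\gamma}\ge\mu\Big[\frac{(t-h)^2}{\gamma t}\Big].$$

By (3.5), $\mu[t-h]=\langle X,V\rangle_S+\operatorname{tr}V$. Consequently

$$\begin{aligned}\gamma\Delta(S)-\Delta(S_+)&=f(S_+)-\gamma f(S)-\omega f(S^*)\\&=\mu[\log t-\omega\log r]-\operatorname{tr}V\\&=\mu[\log t-\omega\log r-(t-h)]+\langle X,V\rangle_S .\end{aligned}$$

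This is nonnegative by the previous display and Lemma 4. The bound can be iterated because $S_+\succeq I$.

For sharpness, take $n=q$, $x_i=e_i$ and $a=qs/2$, so that $w_i=s-1$. Consider

$$S(\alpha)=s\big[(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top\big],\qquad0\le\alpha\le\gamma .$$

We have $S(\alpha)\succeq I$, and all its diagonal entries equal $s$. Hence $\mathcal G(S(\alpha))=I+\gamma S(\alpha)=S(\gamma\alpha)$. In particular $S^*=sI$, and

$$\Delta(S(\alpha))=-\log\big(1+(q-1)\alpha\big)-(q-1)\log(1-\alpha).\tag{3.8}$$

Start at $\alpha=q^{-1/2}$ and let $q\to\infty$. Then $\Delta(S_k)=\gamma^k\sqrt q+O(\log q)$, so $\Delta(S_k)/\Delta(S_0)\to\gamma^k$. ∎

In this example $\kappa$ grows with $q$. When $\kappa$ is held fixed, the worst-case rate is better than $\kappa/(\kappa+1)$. It is determined by

$$\theta=\frac{\kappa}{\kappa+2}.$$

**Theorem 5.** *There is an absolute constant $C$ such that, for every $\kappa>0$, every sample, every $S_0\succ0$ and every $k\ge0$,*

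$$\Delta(S_k)\le C\,\theta^{2k}\Delta(S_0).$$

*Conversely, for every $q\ge2$, $\kappa>0$ and $k\ge0$, the supremum of $\Delta(S_k)/\Delta(S_0)$ over EGD samples and $S_0\in\mathcal D\setminus\{S^*\}$ is at least $\theta^{2k}$.*

The proof rests on two one-step estimates, one for large gaps and one for small gaps. In both, $\Delta=\Delta(S)$ and $\Delta_+=\Delta(S_+)$.

**Lemma 6.** *If $S\in\mathcal D$, then*

$$\Delta_+\le\Big(1-\frac4{\kappa+40+20\Delta}\Big)\Delta .$$

*If also $\Delta\ge8\kappa$, then $\Delta_+\le\theta^2\Delta$.*

*Proof.* See Appendix B. ∎

**Lemma 7.** *For every $S\succ0$,*

$$\Delta_+\le\big(\theta^2+12(1-\theta^2)\sqrt\Delta\,\big)\Delta .$$

*Proof.* See Appendix C. ∎

We also need the negative Hessian of $f$ at $Z$, which is the quadratic form

$$\mathcal Q_Z(H)=\operatorname{tr}(Z^{-1}HZ^{-1}H)+\sum_iw_i\,\frac{p_i(H)^2}{p_i(Z)^2}.\tag{3.9}$$

*Proof of Theorem 5.* Write $\Delta_j=\Delta(S_j)$ and $\pi_j=\Delta_{j+1}/\Delta_j\le1$, with $0/0=0$. Let $\xi_j=\max(\pi_j-\theta^2,0)$. Then

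$$\pi_j\le\theta^2\exp(\xi_j/\theta^2).\tag{3.10}$$

We use Theorem 1 to sum the errors $\xi_j$.

**Case I: $\kappa\ge1$.** Here $\theta\ge1/3$, so $\pi_0\le9\theta^2$. Also $1-\theta^2\le4/\kappa$. For $j\ge1$ we have $S_j\in\mathcal D$, and Lemmas 6 and 7 give

$$\xi_j\le\begin{cases}0,&\Delta_j\ge8\kappa,\\240\,\Delta_j/\kappa^2,&1\le\Delta_j<8\kappa,\\48\sqrt{\Delta_j}/\kappa,&\Delta_j<1.\end{cases}$$

By Theorem 1, $\Delta_{j+1}\le\frac\kappa{\kappa+1}\Delta_j$. So the gaps in the second range sum to at most $8\kappa(\kappa+1)$, and the square roots of those in the third range sum to at most $2(\kappa+1)$. Thus $\sum_{j\ge1}\xi_j/\theta^2$ is bounded by an absolute constant. Multiplying the inequalities (3.10) gives the claim.

**Case II: $\kappa<1$.** Here $\kappa\le3\theta$. For $Z\in\mathcal D$, (3.9) gives $\mathcal Q_Z(H)\le(1+\kappa)\|H\|_F^2$. Taylor's theorem at $S^*$ then yields

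$$\Delta(Z)\le\|Z-S^*\|_F^2\le2\kappa^2\qquad(Z\in\mathcal D).\tag{3.11}$$

We claim that $\pi_j\le16e^4\kappa^2$ for all $j\ge0$. If $\Delta_j\ge1/4$, this follows from (3.11).

Suppose $\Delta_j<1/4$. By (3.2) and $I\preceq S^*\preceq2I$, the segment from $S_j$ to $S^*$ lies between $e^{-1}I$ and $2eI$. Hence $\Delta_j\ge\|S_j-S^*\|_F^2/(8e^2)$ by (3.9). Since $1-1/s\le\kappa$, Lemma 2 gives $\|S_{j+1}-S^*\|_{S_j}\le\kappa\|S_j-S^*\|_{S_j}$. Therefore

$$\Delta_{j+1}\le\|S_{j+1}-S^*\|_F^2\le2e^2\kappa^2\|S_j-S^*\|_F^2\le16e^4\kappa^2\Delta_j,$$

as claimed.

It follows that $\pi_0,\pi_1=O(\theta^2)$ and, by (3.11), that $\Delta_2=O(\theta^4)$, with absolute constants. By Theorem 1 the gap at least halves at each later step. So Lemma 7 gives $\sum_{j\ge2}\xi_j\le12\sum_{j\ge2}\sqrt{\Delta_j}=O(\theta^2)$, and (3.10) again gives the claim.

**Lower bound.** Take $N$ copies each of $e_1$ and $e_2$, and one copy of every other coordinate vector. The first two directions carry total weight $\kappa_N=2N\kappa/(2N+q-2)$.

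Start from a block-diagonal matrix. Let its leading $2\times2$ block be the matrix $S(\alpha)$ above with $s=1+\kappa_N/2$, and let its other block be optimal. Only the leading block moves. With $\theta_N=\kappa_N/(\kappa_N+2)$, (3.8) gives

$$\frac{\Delta(S_k)}{\Delta(S_0)}=\frac{\log(1-\theta_N^{2k}\alpha^2)}{\log(1-\alpha^2)}.$$

Let $\alpha\to0$ and then $N\to\infty$. ∎

### 3.2 The nonconcave case: $\kappa<0$

Here the iteration of [8] is $\Gamma_{k+1}=\alpha_k\mathcal F(\Gamma_k)$, where

$$\mathcal F(\Gamma)=I+\frac{|\kappa|}n\sum_i\frac{y_iy_i^\top}{y_i^\top\Gamma^{-1}y_i}.$$

We consider three rules for the scalar $\alpha_k$.

1. The *Kent–Tyler rule* is $\alpha_k=1$.
2. The *eigenvalue rule* of [8, Theorem 7] takes $\alpha_k=1$, or a value $\alpha_k\le1$ with $\mathcal F(\Gamma_{k+1})\preceq\Gamma_{k+1}$, or a value $\alpha_k\ge1$ with $\mathcal F(\Gamma_{k+1})\succeq\Gamma_{k+1}$. We use only these properties.
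3. The *trace rule* of [8, Remark 9] is $\alpha_k=\operatorname{tr}(\mathcal F(\Gamma_k)^{-1})/(2a)$.

Assume that $\mathcal F$ has a fixed point $\Gamma^*\succ0$, as it does when the ML estimate exists. Then $s=\lambda_{\max}(\Gamma^*)$. For $\Gamma\succ0$, let $[l,u]$ be the smallest interval containing $1$ and the eigenvalues of $(\Gamma^*)^{-1}\Gamma$. We measure relative error by $\mathcal E(\Gamma)=u/l-1$.

**Theorem 8.** *Under each of the three rules, and from any $\Gamma_0\succ0$,*

$$\mathcal E(\Gamma_{k+1})\le(1-1/s)\,\mathcal E(\Gamma_k).$$

*For every $s>1$ this factor is attained.*

*Proof.* Let $\gamma=1-1/s$. The map $\Gamma\mapsto\mathcal F(\Gamma)-I$ preserves order and is homogeneous of degree one. It sends $\Gamma^*$ to $\Gamma^*-I\preceq\gamma\Gamma^*$. Hence

$$\big(1-\gamma(1-l)\big)\Gamma^*\preceq\mathcal F(\Gamma)\preceq\big(1+\gamma(u-1)\big)\Gamma^*.\tag{3.12}$$

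Since $1-\gamma(1-l)\ge l$, we obtain $\mathcal E(\mathcal F(\Gamma))\le\gamma\,\mathcal E(\Gamma)$. It remains to show that rescaling does not increase $\mathcal E$.

If $\mathcal F(\Gamma)\preceq\Gamma$, then (3.12) forces $l\ge1-\gamma(1-l)$, so $l=1$ and $\Gamma\succeq\Gamma^*$. Likewise $\mathcal F(\Gamma)\succeq\Gamma$ implies $\Gamma\preceq\Gamma^*$. So the eigenvalue rule either does not rescale or places $\Gamma_{k+1}$ between $\Gamma^*$ and $\mathcal F(\Gamma_k)$.

The trace rule gives $\operatorname{tr}\Gamma_{k+1}^{-1}=2a$. Multiplying $\Gamma^*=\mathcal F(\Gamma^*)$ by $(\Gamma^*)^{-1}$ and taking traces gives $\operatorname{tr}(\Gamma^*)^{-1}=2a$ as well. Therefore $1$ lies between the extreme eigenvalues of $(\Gamma^*)^{-1}\Gamma_{k+1}$. This means that $\Gamma_{k+1}$ minimizes $\mathcal E$ among the positive multiples of $\mathcal F(\Gamma_k)$.

For equality take $n=q$, $x_i=e_i$ and $a=q/(2s)$. Then $\mathcal F(\Gamma)=I+\gamma\Gamma$ on diagonal matrices, and $\Gamma^*=sI$. The matrix $\Gamma_0=s\operatorname{Diag}(1+\delta,1,\dots,1)$ has error $\delta$, and every positive multiple of $\mathcal F(\Gamma_0)$ has error at least $\gamma\delta$. ∎

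**Remark 9.** The order argument behind (3.12) is standard, and linear convergence of the unscaled iteration is not new; compare [4, 7, 14]. Up to scale factors, the trace rule is the iteration for Wiesel's penalty, whose convergence is proved in [15]. Theorem 8 adds an explicit sharp factor for the rescaled rules. It says nothing about samples for which no fixed point exists.

## 4 Applications: large samples and mixture modeling

Throughout this section $\kappa>0$.

**Large samples.** Let the $x_i$ be i.i.d. from a mean-zero elliptical density with finite second moments, and let $n\to\infty$. Almost surely, the empirical law of $y_i/\|y_i\|$ converges weakly to the uniform law on the sphere. Up to additive constants, $f$ then converges uniformly on $\mathcal D$ to a strictly concave, rotation-invariant function. Hence $S^*\to(2a/q)I$, and the global factor in Theorem 1 tends to $1-q/(2a)$.

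**Mixtures.** In the EM algorithm of [8, Section 5], the M-step for a scatter matrix has the form (2.1). The weights $w_i$ are proportional to the responsibilities, and $B$ is weighted accordingly. By Lemma 3, any number of inner steps gives a valid generalized EM update. By Theorem 1, $k+1$ inner steps from any start achieve at least the fraction $1-(\kappa/(\kappa+1))^k$ of the improvement of an exact M-step, whatever the responsibilities are.

## 5 Discussion and future work

For the concave iteration we have found the worst case exactly in terms of $s$, and up to an absolute constant in terms of $\kappa$. Our proof of Theorem 5 gives a very large value of $C$, so Theorem 1 and Lemmas 6 and 7 are the bounds to use numerically. We do not know whether $C=1$ is admissible.

## Appendix A. Proof of Lemma 4

Put $\delta=h-1=\omega(r-1)\in(-\omega,\gamma]$ and $z=h/t$. The expression to be bounded equals

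$$\Omega=\psi+\phi(z)-\delta(1-z)+\frac{\omega h}\gamma\,\frac{(1-z)^2}z,\tag{A.1}$$

where

$$\psi=\log h-\omega\log r=\int_0^\delta\frac{\gamma u\,du}{(1+u)(\omega+u)}\ge0 .$$

**Case I: $r\ge1$.** Then $\delta\ge0$ and $h\ge1$. If $z\ge1$, all four terms of (A.1) are nonnegative.

If $z<1$, then $(1-z)^2/z\ge2\phi(z)$, because $1/z-z+2\log z$ decreases to $0$ on $(0,1]$. With $L=(1+\omega)/\gamma$, we get

$$\Omega\ge\psi+L\phi(z)-\delta(1-z).$$

The right side is smallest at $z=L/(L+\delta)$, where it equals $\psi-\int_0^\delta\frac{u\,du}{L+u}$. This is nonnegative by comparison of the integrands, since for $0\le u\le\gamma$,

$$\gamma(L+u)-(1+u)(\omega+u)=1-2\omega u-u^2\ge1-(\omega+u)^2\ge0 .$$

**Case II: $r<1$.** Now $h>r$ and $-\delta=\omega(h-r)/\gamma$. The last two terms of (A.1) sum to

$$\frac\omega\gamma\,\frac{(t-h)(t-r)}t\ge-\frac\omega\gamma\big(\sqrt h-\sqrt r\big)^2\ge-\frac\omega\gamma\,\frac{(h-r)^2}{h+r}.$$

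Both $|u|$ and $1/((1+u)(\omega+u))$ decrease on $[\delta,0]$. For two decreasing functions, the mean of the product is at least the product of the means (Chebyshev's inequality [3]). Thus

$$\psi\ge\frac{|\delta|}2\int_\delta^0\frac{\gamma\,du}{(1+u)(\omega+u)}=\frac{|\delta|}2\log\frac hr\ge|\delta|\,\frac{h-r}{h+r}=\frac\omega\gamma\,\frac{(h-r)^2}{h+r}.$$

Hence $\Omega\ge\phi(z)\ge0$. ∎

## Appendix B. Proof of Lemma 6

Assume $Y=S^*-S\ne0$. Since $S,S^*\in\mathcal D$, we have $\operatorname{tr}Y=0$ and $\|Y\|_S^2\le\|Y\|_F^2\le2\kappa^2$.

We begin with the second claim. Apply (3.7) to $H=S+uY$ with $u=1-\theta^2\le4/\kappa$. By concavity of $f$,

$$\Delta-\Delta_+\ge2u\Delta-2u^2\kappa^2\ge u(2\Delta-8\kappa).$$

This is at least $u\Delta$ when $\Delta\ge8\kappa$. The first claim takes three steps.

**Step 1: moments of the profile.** Put $d=r-1$, $\Psi=\mu[d]$ and $D=\mu[\phi(r)]\ge0$. Since $\Delta=\mu[\log r]$, we have $\Psi=\Delta+D$. Moreover

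$$\mu[1/r]=\operatorname{tr}(\nabla\Phi(S^*)S)=\operatorname{tr}S=\mu[1],$$

so $\Psi=\mu[d^2/r]$.

The matrix $E=S^{-1/2}YS^{-1/2}$ has eigenvalues $d_1\ge\dots\ge d_q$. Take orthonormal eigenvectors $v_j$ and put $\sigma_j=v_j^\top Sv_j$. Then

$$\sigma_j\ge1,\qquad\sum_{j\le q}(\sigma_j-1)=\kappa,\qquad\sum_{j\le q}\sigma_jd_j=\operatorname{tr}Y=0 .$$

Thus $\alpha=d_1>0$ and $\beta=-d_q\in(0,1)$. All entries of $d$ lie in $[-\beta,\alpha]$. Since $\Psi\ge\alpha^2/(1+\alpha)\ge\alpha-1$, we obtain

$$\mu[d^2]\le(1+\alpha)\Psi\le P,\qquad\text{where }P=(\Psi+2)\Psi.\tag{B.1}$$

**Step 2: a bound on $\|Y\|_S^2$.** Let $\tau=\sum_{j\le q}(\sigma_j-1)d_j=-\sum_{j\le q}d_j$. As in the Bhatia–Davis variance bound [2], we use $d_j^2\le\alpha\beta+(\alpha-\beta)d_j$. This gives

$$\|Y\|_S^2=\operatorname{tr}\big[(S^{1/2}E)^2\big]\le\operatorname{tr}(SE^2)=\sum_{j\le q}\sigma_jd_j^2\le\kappa\alpha\beta+(\alpha-\beta)\tau+P.\tag{B.2}$$

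Let $m=\kappa^{-1}\sum_iw_id_{q+i}=(\Psi+\tau)/\kappa$. We have the identity

$$\phi(1+\alpha)+\phi(1-\beta)=\alpha\beta+\phi\big((1+\alpha)(1-\beta)\big).$$

Combining it with Jensen's inequality on the last $n$ entries of $r$ yields

$$D\ge\alpha\beta+\kappa\,\phi(1+m).\tag{B.3}$$

We next show that

$$(\alpha-\beta)\tau\le\kappa^2\phi(1+m)+(\alpha-\beta)^2+\Psi.\tag{B.4}$$

The left side is positive in only two cases.

- Suppose $\alpha>\beta$ and $\tau>0$. Then $\tau=\operatorname{tr}(I-S^{-1}S^*)\le\operatorname{tr}(I-S^{-1})\le\kappa$. Hence $\kappa^2\phi(1+m)\ge\kappa^2\phi(1+\tau/\kappa)\ge\tau^2/4$. Now use $(\alpha-\beta)\tau\le\tau^2/4+(\alpha-\beta)^2$.
- Suppose $\alpha<\beta$ and $\tau<0$. The left side is $(\beta-\alpha)(\Psi-\kappa m)$, with $\beta-\alpha<1$. If $m\ge0$, it is at most $\Psi$. If $m<0$, it is at most $\Psi+\kappa^2m^2/4+(\alpha-\beta)^2$, and $\phi(1+m)\ge m^2/2$.

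This proves (B.4). Since $(\alpha-\beta)^2\le P$ and $\Psi\le P$, (B.2)–(B.4) give

$$\|Y\|_S^2\le\kappa D+3P .$$

**Step 3: the gain in one step.** For $0\le u\le1/2$, the inequality $\log(1+x)\ge x-x^2$ on $x\ge-1/2$ and (B.1) give

$$f(S+uY)-f(S)=\mu[\log(1+ud)]\ge u\Psi-u^2P .$$

By (3.7) and Step 2, $\Delta-\Delta_+\ge2u\Psi-u^2(\kappa D+5P)$. Choose $u=\Psi/(\kappa D+5P)$, which is at most $1/10$. Using $\Psi=\Delta+D$, we find

$$\frac\Delta{\Delta-\Delta_+}\le\frac{\kappa D\Delta}{\Psi^2}+\frac{5\Delta(\Psi+2)}\Psi\le\frac\kappa4+5\Delta+10 .$$

This is the first claim. ∎

## Appendix C. Proof of Lemma 7

**Step 1: the Hessian at the optimum.** Write $\mathcal Q=\mathcal Q_{S^*}$. We show that

$$(1-\theta)\|H\|_{S^*}^2\le\mathcal Q(H)\le\|H\|_{S^*}^2.\tag{C.1}$$

The upper bound is Lemma 2 at $S=S^*$.

For the lower bound, choose orthonormal coordinates in which $S^*=\operatorname{Diag}(s_1,\dots,s_q)$. Put $u_{jk}=H_{jk}/\sqrt{s_js_k}$, so that $\|H\|_{S^*}^2=\sum_{j,k}\sqrt{s_js_k}\,u_{jk}^2$. Let $\bar u$ be the mean of the $u_{jj}$ under the probabilities $(s_j-1)/\kappa$. Since $\sum_iw_iA_i/p_i(S^*)=I-(S^*)^{-1}$, Cauchy–Schwarz in (3.9) gives

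$$\mathcal Q(H)\ge\sum_{j,k}u_{jk}^2+\kappa\bar u^2 .$$

For $j\ne k$ we have $\sqrt{s_js_k}\le(s_j+s_k)/2\le1+\kappa/2$. The variance of the $u_{jj}$ is at most a quarter of their squared range, and hence at most $\frac12\sum_ju_{jj}^2$. Therefore

$$\sum_js_ju_{jj}^2\le(1+\kappa/2)\sum_ju_{jj}^2+\kappa\bar u^2 .$$

Together these give $\|H\|_{S^*}^2\le(1+\kappa/2)\mathcal Q(H)$. As $1+\kappa/2=1/(1-\theta)$, (C.1) follows.

**Step 2: comparison on a level set.** If $\Delta=0$ or $12\sqrt\Delta\ge1$, the lemma follows from $\Delta_+\le\Delta$. Otherwise put $\eta=2\sqrt\Delta<1/6$.

The convex set $\{Z:\Delta(Z)\le\Delta\}$ contains $S$, $S_+$ and $S^*$. By (3.2) and $\phi(e^x)\ge\frac14\min(x^2,1)$, each $Z$ in it satisfies $e^{-\eta}S^*\preceq Z\preceq e^\eta S^*$. Hence

$$e^{-2\eta}\mathcal Q\le\mathcal Q_Z\le e^{2\eta}\mathcal Q,\qquad e^{-\eta}\|\cdot\|_{S^*}^2\le\|\cdot\|_S^2\le e^\eta\|\cdot\|_{S^*}^2 .$$

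Diagonalize $\mathcal Q$ in a basis that is orthonormal for $\langle\cdot,\cdot\rangle_S$. Let $\lambda_j$ be its eigenvalues and $g_j$ the coordinates of the gradient $S_+-S$. Taylor's theorem from $S$ to $S_+$ gives

$$\Delta-\Delta_+\ge\frac12\sum_j(2-e^{2\eta}\lambda_j)\,g_j^2.$$

Taylor's theorem from $S$ to $S^*$ gives

$$\Delta\le\max_Y\Big\{\langle S_+-S,Y\rangle_S-\tfrac12e^{-2\eta}\mathcal Q(Y)\Big\}=\frac12\sum_j\frac{e^{2\eta}}{\lambda_j}\,g_j^2 .$$

By (C.1), each $\lambda_j$ is within a factor $e^\eta$ of some $\lambda\in[1-\theta,1]$. Since $e^{3\eta}<2$, the ratio of the two coefficients of $g_j^2$ is at least

$$e^{-3\eta}\lambda(2-e^{3\eta}\lambda)\ge\lambda(2-\lambda)-6\eta\lambda\ge(1-6\eta)\lambda(2-\lambda)\ge(1-6\eta)(1-\theta^2).$$

Thus $\Delta-\Delta_+\ge(1-12\sqrt\Delta)(1-\theta^2)\Delta$, which is the assertion. ∎
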